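# On the Generic Solutions of Systems with a Lyapunov Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov density guarantees that Lebesgue almost every solution of a system converges to an invariant set, even if the set has no local attraction property. We ask whether it also guarantees convergence of the generic solution in the sense of Baire. For an equilibrium of a forward complete $C^1$ vector field on $\mathbb R^n$, the answer is yes if $n\le 2$ or if the linearization has an eigenvalue off the imaginary axis. In general the answer is no. For every $n\ge3$, we construct a smooth system with a smooth Lyapunov density for the origin whose generic solution is dense in $\mathbb R^n$. For every $n\geq 4$, we obtain polynomial systems, with leading homogeneous part ranging over an open set, that have a Lyapunov density $|x|^{-\gamma}$ and a meagre basin. As a corollary, in every dimension $n\ge5$ there is an almost globally stable polynomial system with no continuously differentiable Lyapunov density.

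## I. Introduction

A set of initial states can be negligible in two standard senses: it can have measure zero, or it can be meagre. Milnor [1] considered both when defining attractors. Almost global stability uses the first, and its best known certificate is the density function of Rantzer [2].

When the invariant set attracts a neighbourhood of itself, its basin is open, so a basin of full measure is also residual. Karabacak, Wisniewski and Leth [3] proved density theorems for invariant sets that need no local attraction. Their setting raises a question that we have not found in the literature: *does a Lyapunov density still force the generic solution to converge?*

The closest work is that of Potrie and Monzón [4] on local consequences of almost global stability. They gave a polynomial system on $\mathbb R^3$ that has a density although the origin is not asymptotically stable, and Castañeda and Guíñez [5] extended it to a family. In that family, the non-convergent solutions fill only a plane. Planar systems are studied in [6].

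Apart from densities, measure and category are known to disagree for wild Cantor attractors [7] and for riddled basins [8], [9]. Those constructions do not come with a density, and Theorem 3.1 below shows that a density can rule out such behaviour.

The converse theorems known to us that produce differentiable densities assume stability of the equilibrium [10], [11]. Without that assumption, Lorenzetti and Weiss [12] characterize almost global attractivity through semigroups on $L^1$. Angeli [13] observed that saddles of negative divergence restrict the form of a smooth density.

Consider the system
$$\dot x=F(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $F$ is $C^1$ and every solution $\phi_t(x)$ exists for all $t\ge0$. Let $A$ be a nonempty compact set with $\phi_t(A)=A$ for $t\geq0$. Its open $\varepsilon$-neighbourhood is $A_\varepsilon$, and its basin is $B(A)=\{x:\operatorname{dist}(\phi_t(x),A)\to0\}$. The set $A$ is *almost globally stable* if $B(A)$ has full measure. A property holds for the *generic* solution if it holds on a residual set of initial states, that is, on a set containing a dense $G_\delta$.

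**Main result:** Let the origin be an equilibrium of (1) with a Lyapunov density. The generic solution converges to the origin if $n\le2$, or if $DF(0)$ has an eigenvalue off the imaginary axis. For every $n\ge3$, there is a smooth system with a Lyapunov density for the origin whose generic solution is dense. For every $n\ge4$, there is a polynomial system with a rational Lyapunov density for the origin whose generic solution does not converge to the origin.

Section II collects the tools. Section III proves the positive statements, together with an exact converse theorem for $C^2$ systems whose divergence is negative on $A$. Sections IV and V contain the smooth and polynomial constructions. Section VI derives further examples.

## II. Preliminary Definitions and Tools

Throughout, "smooth" means $C^\infty$.

### A. Lyapunov densities

**Definition 2.1** ([3]). A function $\rho\in C^1(A^c)$ is a *Lyapunov density for $A$* if:

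- LD1: $\rho>0$ almost everywhere on $A^c$;
- LD2: $\rho$ is integrable on $(A_\varepsilon)^c$ for every $\varepsilon>0$;
- LD3: $\nabla\cdot(\rho F)>0$ almost everywhere on $A^c$.

We call $\rho$ *strict* if the inequalities in LD1 and LD3 hold everywhere on $A^c$.

By [3, Theorem 4.2], a Lyapunov density for $A$ implies that $A$ is almost globally stable. For an equilibrium $A=\{0\}$, [2, Theorem 1] gives the same conclusion without forward completeness, with LD2 replaced by integrability of $\rho|F|/|x|$ on $\{|x|\ge1\}$. The densities in Sections IV and V satisfy both integrability conditions.

### B. Frobenius–Perron operator of a change of coordinates

For a diffeomorphism $\Psi$ between open sets, put $\mathbb P_\Psi\omega=(\omega/|\det D\Psi|)\circ\Psi^{-1}$. If $\Psi$ is smooth and $Y$ is a vector field, then
$$\nabla\cdot\big((\mathbb P_\Psi\omega)\,\Psi_*Y\big)=\mathbb P_\Psi\big(\nabla\cdot(\omega Y)\big). \tag{2}$$
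Replacing $(Y,\omega)$ by $(aY,\omega/a)$, with $a$ smooth and positive, changes neither the oriented orbits nor $\nabla\cdot(\omega Y)$.

### C. Facts from topology and dynamics

**(F1)** For an open set $O$, the set of $x$ whose solution visits $O$ at arbitrarily late times is $\bigcap_j\bigcup_{t\ge j}\phi_t^{-1}(O)$. It is therefore residual whenever it is dense.

**(F2)** (Disc theorem of Palais and Cerf [14, Ch. 8, Theorem 3.1].) Let $D\subset\mathbb R^k$ be a compact convex body with smooth boundary, and let $U\subset\mathbb R^k$ be open and connected. Let $e_0,e_1:D\to U$ be smooth orientation-preserving embeddings. Then there is a smooth, compactly supported isotopy $(h_s)$ of $U$ with $h_0=\mathrm{id}$ and $h_1\circ e_0=e_1$.

**(F3)** ([15].) A hyperbolic fixed point persists under $C^1$-small perturbations, and compact pieces of its stable manifold vary continuously in the $C^1$ topology.

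**(F4)** (Centre-stable manifold theorem [15].) Suppose that a fixed point of a $C^1$ local diffeomorphism has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay sufficiently close to it lie in a $C^1$ submanifold of positive codimension.

## III. Dissipative and Planar Cases

### A. Negative divergence on the invariant set

**Theorem 3.1 (Dissipative case).** Consider the following property.

> (U) There is an open set $\Omega\subset A^c$, of full measure in $A^c$, such that $\operatorname{dist}(\phi_t(x),A)\to0$ uniformly on compact subsets of $\Omega$.

(a) If $\nabla\cdot F<0$ on $A$ and $A$ has a Lyapunov density, then (U) holds. In particular, $B(A)$ contains an open dense set.

(b) If $F$ is $C^2$ and (U) holds, then $A$ has a Lyapunov density.

**Remark 1.** For $C^2$ systems with negative divergence on $A$, property (U) is thus equivalent to the existence of a Lyapunov density. Part (a) localizes the observation in [2] that $1/\rho$ acts as a Lyapunov function where the divergence is negative; see also [4], [5]. Part (b) integrates a transported source, as in [10].

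*Proof.* (a) Choose $\delta,c>0$ with $\nabla\cdot F\le-c$ on $A_\delta$. By continuity, $\rho\ge0$ and $\nabla\cdot(\rho F)\ge0$ on $A^c$. Hence
$$\tfrac{d}{dt}\rho(\phi_t(x))\ge c\,\rho(\phi_t(x))\quad\text{while }\phi_t(x)\in A_\delta\setminus A. \tag{3}$$
Let $M>0$ bound $\rho$ on the compact set $\{\operatorname{dist}(\cdot,A)=\delta\}$, and put $\Omega_0=\{x\in A_\delta\setminus A:\rho(x)>M\}$. By (3), a solution starting in $\Omega_0$ never leaves it and satisfies $\rho(\phi_t(x))\ge Me^{ct}$. Since $\rho$ is bounded on $\{\varepsilon\le\operatorname{dist}(\cdot,A)\le\delta\}$ for each $\varepsilon>0$, these solutions converge to $A$ uniformly.

Let $\Omega$ be the increasing union of the open sets $\phi_j^{-1}(\Omega_0)$, $j\in\mathbb N$. Convergence is uniform on its compact subsets. Almost every $x\in A^c$ lies in $B(A)$. Since $\phi_j^{-1}$ preserves null sets, almost every $x\in A^c$ also satisfies $\rho(\phi_j(x))>0$ for all $j$. By (3), a point with both properties belongs to $\Omega$. This proves (U), and $\Omega\cup\operatorname{int}A$ is an open dense subset of $B(A)$.

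(b) Choose smooth functions $g_i\ge0$, compactly supported in $\Omega$, with $\bigcup_i\{g_i>0\}=\Omega$. Extend $\mathbb P_{\phi_t}g_i$ by zero. It is $C^1$ in $(t,x)$ and satisfies $\partial_t\mathbb P_{\phi_t}g_i=-\nabla\cdot(F\,\mathbb P_{\phi_t}g_i)$. By (U), for each $\varepsilon>0$ it vanishes outside $A_\varepsilon$ for all large $t$. Therefore
$$\rho_i=\int_0^\infty\mathbb P_{\phi_t}g_i\,dt$$
is nonnegative and $C^1$ on $A^c$, has bounded support, is positive where $g_i>0$, and satisfies $\nabla\cdot(\rho_iF)=g_i$.

Choose $c_i>0$ so that the $C^1$ and $L^1$ norms of $c_i\rho_i$ on $(A_{1/i})^c$ are at most $2^{-i}$. Then $\sum_ic_i\rho_i$ satisfies LD1–LD3. ∎

**Corollary 3.2.** Let the origin be an equilibrium with a Lyapunov density. If $DF(0)$ has an eigenvalue off the imaginary axis, then the basin of the origin contains an open set of full measure.

*Proof.* If some eigenvalue had positive real part, (F4) applied to $\phi_1$ would place the basin in a countable union of null sets. So all real parts are nonpositive, and one is negative. Thus $\nabla\cdot F(0)<0$ and Theorem 3.1(a) applies. ∎

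### B. Systems in the plane

**Theorem 3.3 (Planar case).** Let $n\le2$, and let $A$ have at most countably many connected components. If $A$ is almost globally stable, then $B(A)$ is residual.

*Proof.* For $n=1$, the set $B(A)\setminus A$ is a union of nonconstant orbits, hence open, and the claim follows.

Let $n=2$. Write $B_\varepsilon$ for the set of points whose solutions eventually remain in $A_\varepsilon$. Since $B(A)=\bigcap_jB_{1/j}$, it suffices to show that $B_\varepsilon$ has an interior point in every nonempty open set $V$. This is clear if $V\subset A$, so we may assume $V\subset A^c$.

*Step 1: a flow box.* The set $V$ contains a point of $B(A)$, where $F\neq0$. Take a compact segment $I\subset V$ transverse to $F$, and decrease $\varepsilon$ so that $I\cap A_\varepsilon=\emptyset$. By Fubini's theorem in a flow box, $I\cap B(A)$ is uncountable.

The limit set of a point of $B(A)$ is connected, so it lies in one component of $A$. Hence there are a component $C$, an integer $T\ge2$ and an uncountable set $E\subset I$ whose solutions converge to $C$ and lie in $A_{\varepsilon/2}$ for all $t\ge T$.

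Let $x_*\in E$ be an accumulation point of $E$. It is not periodic. Hence a sufficiently short interval $I'$ around $x_*$ in $I$ satisfies
$$\phi_T(I')\subset A_{\varepsilon/2},\qquad \phi_t(I')\cap I'=\emptyset\quad(0<t\le T).$$
Thus $(s,y)\mapsto\phi_s(y)$ is injective on $[T-1,T+1]\times I'$; call its image the box. The box is disjoint from $A$. A point $x\in E\cap I'$ never returns to $I'$, so its tail $\phi_{[T,\infty)}(x)$ meets the box only in $\phi_{[T,T+1]}(x)$.

*Step 2: separation.* Cover $(A_\varepsilon)^c$ by finitely many connected sets $L_1,\dots,L_p$ disjoint from $A_{\varepsilon/2}$. For this, use the exterior of a large disc and open discs of radius $\varepsilon/2$ centred in $(A_\varepsilon)^c$. Choose $x_0<\dots<x_{p+2}$ in $E\cap I'$, and set
$$K_0=C\cup\bigcup_i\phi_{[T,\infty)}(x_i),\qquad K=K_0\cup\phi_T([x_0,x_{p+2}]).$$
Both sets are compact, connected and contained in $A_{\varepsilon/2}$. The connected sets
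$$S_0=\phi_{(T-1,T)}([x_0,x_{p+2}]),\qquad S_i=\phi_{(T,T+1)}\big((x_{i-1},x_i)\big)\quad(1\le i\le p+2)$$
are disjoint from $K$. For $i\ge1$, let $U_i$ be the component of $K^c$ containing $S_i$.

These components are distinct. Indeed, suppose $U_i=U_j$ with $i\ne j$. Join $S_i$ to $S_j$ by a polygonal path in $U_i$. Close the path inside the box by going backward along the flow into $S_0$, across $S_0$, and forward along the flow into $S_i$. The resulting loop avoids $K_0$ and crosses the arc $\phi_T([x_{i-1},x_i])$ exactly once, transversally. Its winding numbers about the two ends of this arc therefore differ. This is impossible, since both ends lie in the connected set $K_0$.

*Step 3: trapping.* Each of the $p+1$ sets $S_0,L_1,\dots,L_p$ lies in a single component of $K^c$. So some $U_i$ meets none of them, and in particular $U_i\subset A_\varepsilon$.

A solution starting in $(x_{i-1},x_i)$ enters $U_i$ just after time $T$. Suppose that it later hits $K$, and consider the first such time. It cannot hit $C$, because $A^c$ is invariant. It cannot hit $\phi_T([x_0,x_{p+2}])$, because it would have been in $S_0$ just before. It cannot hit any other point of a tail, because it would have been on that tail just before. So it stays in $U_i$.

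Thus $(x_{i-1},x_i)\subset B_\varepsilon$, and a thin flow box around this interval is an open subset of $V\cap B_\varepsilon$. ∎

## IV. Smooth Case

In this section we show that generic convergence can fail from dimension three on.

**Theorem 4.1 (Dense generic solutions).** For every $n\ge3$, there is a smooth complete vector field $F$ on $\mathbb R^n$ such that:

(a) the origin is the only equilibrium and has a smooth strict Lyapunov density;

(b) the generic forward orbit is dense in $\mathbb R^n$.

**Remark 2.** In the terminology of [1], the likely limit set of this system is one point, while its generic limit set is the whole space.

We first work with the equilibrium placed at infinity. In the spirit of Anosov and Katok [16], the system will be a limit of systems conjugate to a trivial one. The difficulty is to connect orbits while keeping the density inequality.

Let $\xi$ be the first coordinate of $\mathbb R^n$. A pair $(Y,\omega)$ of a smooth vector field and a smooth positive function on $\mathbb R^n$ is called *straight* if $\nabla\cdot(\omega Y)>0$ everywhere and $\Psi_*Y=\partial_\xi$ for some smooth diffeomorphism $\Psi$ of $\mathbb R^n$. An example is $(\partial_\xi,e^\xi)$.

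**Lemma 4.2.** Let $O\subset\mathbb R\times\mathbb R^{n-1}$ be open and let $E\subset O$ be compact. Let $v\in C^\infty(O)$ satisfy $\partial_\xi v>0$, and suppose that $v(\xi,z)<v(\xi',z)$ whenever $\xi<\xi'$ and both points lie in $O$. Then some $\tilde v\in C^\infty(\mathbb R^n)$ agrees with $v$ on $E$ and has $\partial_\xi\tilde v>0$ everywhere.

*Proof.* Fix $z_0$ and put $E_0=\{\xi:(\xi,z_0)\in E\}$. Choose a finite, possibly empty, union $J$ of disjoint compact intervals with $E_0\subset\operatorname{int}J$ and $J\times\{z_0\}\subset O$. By the hypotheses, $v(\cdot,z_0)|_J$ extends to a smooth function $v_0$ on $\mathbb R$ with $v_0'>0$.

Take a smooth function $\chi$ supported in $\operatorname{int}J$ and equal to $1$ near $E_0$. For $z$ in a small neighbourhood of $z_0$, the function
$$v_0(\xi)+\chi(\xi)\big(v(\xi,z)-v(\xi,z_0)\big)$$
is defined for all $\xi$, has positive $\xi$-derivative, and agrees with $v$ on $E$. Gluing these functions with a partition of unity in $z$ preserves both properties. ∎

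**Lemma 4.3 (Connecting lemma).** Let $n\ge3$ and let $(Y,\omega)$ be straight. Let $K$ be compact, $p$ a point, and $V$ a nonempty open set. Then there is a straight pair that agrees with $(Y,\omega)$ on $K$ and for which the forward orbit of $p$ meets $V$.

*Proof.* By (2), we may assume $Y=\partial_\xi$, so that $\partial_\xi\omega>0$. Pick $q\in V$ off the orbit of $p$. Write points as $(\xi,a,b,y)\in\mathbb R^3\times\mathbb R^{n-3}$. After an affine change of coordinates preserving $\partial_\xi$, we have $p=0$ and $q=(0,1,0,0)$.

Let $D$ be a closed ball about $0$, of radius $R>1$, whose interior contains $K$. Let $O$ be the open ball of radius $2R$, and fix $M>\sup_O\log\omega-\inf_O\log\omega$. Define $\psi:O\to\mathbb R\times\mathbb C\times\mathbb R^{n-3}=\mathbb R^n$ by
$$\psi(\xi,a,b,y)=(\xi+4Ra,\ \zeta,\ y),\qquad \zeta=\exp\big(be^{-Ma}-2\pi ia\big).$$
This map carries $\partial_\xi$ to $\partial_\xi$, and its Jacobian determinant is
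$$J=2\pi e^{-Ma}|\zeta|^2>0.$$

Suppose that two distinct points $x,x'\in O$, with $a\le a'$, have images on the same line parallel to $\partial_\xi$. Then $y=y'$, $\zeta=\zeta'$ and $a'-a\in\mathbb Z$. There are two cases.

- If $a'=a$, then $b'=b$ and $J(x')=J(x)$. The point with larger $\xi$ has the later image and the larger value of $\omega/J$.
- If $a'\ge a+1$, then $\psi(x')$ is strictly later than $\psi(x)$, because $|\xi-\xi'|<4R$. Moreover,
$$\frac{\omega(x')}{J(x')}\ge e^M\frac{\omega(x')}{J(x)}>\frac{\omega(x)}{J(x)}.$$

Hence $\psi$ is an orientation-preserving embedding, and $v=\log\mathbb P_\psi\omega$ satisfies the hypotheses of Lemma 4.2 on $\psi(O)$. Let $\tilde v$ be the function that the lemma gives for $E=\psi(D)$. By (F2), $\psi|_D$ extends to a diffeomorphism $\Psi$ of $\mathbb R^n$. The pair
$$\big((\Psi^{-1})_*\partial_\xi,\ \mathbb P_{\Psi^{-1}}e^{\tilde v}\big)$$
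is straight and agrees with $(Y,\omega)$ on $K$. Since $\Psi(p)=(0,1,0)$ and $\Psi(q)=(4R,1,0)$, its solution from $p$ reaches $q$ at time $4R$. ∎

*Proof of Theorem 4.1.* Fix a point $p$ and a countable base $V_1,V_2,\dots$ of nonempty open sets. Starting from $(\partial_\xi,e^\xi)$, apply Lemma 4.3 repeatedly. At step $j$, take $V=V_j$, and let $K$ contain the ball $\{|x|\le j\}$ and all orbit segments of $p$ obtained at earlier steps.

The resulting pairs are eventually constant on each bounded set. Their limit $(Y,\omega)$ is smooth and satisfies $Y\ne0$, $\omega>0$ and $\nabla\cdot(\omega Y)>0$ everywhere. The forward orbit of $p$ under $Y$ is dense. This orbit has measure zero, so after a translation we may assume that it avoids $0$.

Let $\iota(x)=x/|x|^2$. On $\mathbb R^n\setminus\{0\}$, put $\hat Y=\iota_*Y$ and $\hat\omega=\mathbb P_\iota\omega$. Then $\nabla\cdot(\hat\omega\hat Y)>0$ by (2), and
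$$|\hat Y(x)|=O(|x|^2),\qquad\hat\omega(x)=O(|x|^{-2n})\qquad(|x|\to\infty).$$

It remains to change time. Take a smooth partition of unity $(\chi_j)_{j\ge0}$ on $\mathbb R^n\setminus\{0\}$, with $\chi_0$ supported in $\{|x|>1\}$ and $\chi_j$ supported in $\{2^{-j}<|x|<2^{2-j}\}$ for $j\ge1$. Choose $c_j>0$ with $c_j\|\chi_j\hat Y\|_{C^j}\le2^{-j}$, and define
$$\beta=\frac{\chi_0}{|x|}+\sum_{j\ge1}c_jχ_j,\qquad F=\beta\hat Y,\quad F(0)=0,\qquad\rho=\hat\omega/\beta.$$
The series for $F$ converges in every $C^k$ norm, so $F$ is smooth. It vanishes only at $0$ and grows at most linearly, so it is complete. Also $\nabla\cdot(\rho F)>0$, and $\rho=O(|x|^{1-2n})$ is integrable at infinity. This proves (a).

The forward orbit of $\iota(p)$ under $F$ is dense. Its compact segments are nowhere dense, so every point on it visits every $V_j$ at arbitrarily late times. Applying (F1) to each $V_j$ proves (b). ∎

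## V. Polynomial Case

The vector field of Theorem 4.1 is flat at the origin, and its density has no simple form. We now show that generic convergence can also fail for polynomial systems with rational densities, the class used in sum-of-squares computations.

**Theorem 5.1 (Polynomial systems with a meagre basin).** For every $n\ge4$, there is an odd integer $d\ge3$ with the following property. For each even integer $\gamma>n+d+1$, there are $r_0>0$ and a nonempty open set $\mathcal H$ in the space of homogeneous polynomial vector fields of degree $d$ on $\mathbb R^n$ such that, for all $H\in\mathcal H$, the system
$$\dot x=F(x)=H(x)-|x|^{d+1}x \tag{4}$$
satisfies:

(a) all forward solutions are bounded, and $\rho=|x|^{-\gamma}$ is a strict Lyapunov density for the origin;

(b) the generic solution has $\limsup_{t\to\infty}|x(t)|\ge r_0$.

**Remark 3.** Since $\mathcal H$ is open, the coefficients can be taken rational. The degree $d$ comes from an approximation argument and is not explicit.

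As with riddled basins [8], [9], the mechanism is a transversally repelling periodic orbit inside a chaotic attractor. Here the attractor belongs to the motion of $x/|x|$, and the transverse direction is radial. The density $|x|^{-\gamma}$ permits radial growth only where the angular motion expands volume. We therefore need a volume-expanding periodic orbit with a dense stable manifold, and this property must survive polynomial approximation.

The next lemma adapts the classical construction of a Plykin attractor from a toral automorphism [17], [18, §17.2].

**Lemma 5.2.** For each $k\ge2$, there are a compact convex body $D=-D\subset\mathbb R^k$ with smooth boundary and a smooth embedding $f:D\to\operatorname{int}D$ such that:

(i) $-f$ preserves orientation;

(ii) $f$ has a hyperbolic fixed point $p$ with $|\det Df(p)|>1$;

(iii) for every $\tilde f$ sufficiently $C^1$-close to $f$, the stable manifold of the continuation $\tilde p$ of $p$ is dense in $D$.

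*Proof. Step 1: a linear map.* Let $L=\begin{pmatrix}5&2\\2&1\end{pmatrix}$ act on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Its eigenvalues are $\lambda=3+2\sqrt2>5$ and $1/\lambda$. It fixes the four points of $\frac12\mathbb Z^2/\mathbb Z^2$, which we call centres. Around each centre, use orthonormal coordinates $(u,s)$ along the expanding and contracting directions.

Put $\ell=1/10$, and let $R=[-\ell,\ell]\times[\ell/4,3\ell/4]$ in the chart at $0$. The $u$-direction is irrational. By minimality and compactness, there is $\Lambda$ such that every straight $u$-segment of length $\Lambda$ crosses $[-\ell,\ell]\times[3\ell/8,5\ell/8]$ from side to side. With $\kappa=\ell/(8\Lambda)$, we obtain:

> (∗) Every regular $C^1$ curve with $|ds|\le\kappa|du|$ and $\int|du|\ge\Lambda$ contains an arc in $R$ joining $u=-\ell$ to $u=\ell$.

*Step 2: creating sources.* Choose an odd smooth function $b$ such that:

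- $0<b'\le2$;
- $b(\sigma)=2\sigma$ near $0$, and $b(\sigma)=\sigma/\lambda$ for $|\sigma|\ge1$;
- $b$ has exactly one positive fixed point $\sigma_0$, and $b'(\sigma_0)=1/2$.

Let $\alpha:\mathbb R\to[0,1]$ be smooth, even, supported in $(-\ell,\ell)$ and equal to $1$ near $0$. For $0<\eta<\ell/8$, define
$$g(u,s)=\big(\lambda u,\ (1-\alpha(u))s/\lambda+\alpha(u)\,\eta\, b(s/\eta)\big)$$
on the four squares $|u|,|s|\le\ell$, and $g=L$ elsewhere. The map $L^{-1}g$ is the identity near the boundaries of the squares, and it is an increasing diffeomorphism of each vertical segment in them. So $g$ is an orientation-preserving diffeomorphism of $\mathbb T^2$, and it commutes with $-\mathrm{id}$. Its derivative is
$$Dg=\begin{pmatrix}\lambda&0\\g_1&g_2\end{pmatrix},\qquad g_1=O(\eta),\quad0<g_2\le2. \tag{5}$$
Fix $\eta$ so that $|g_1|\le\kappa$. In the chart at $0$, the point $p_1=(0,\eta\sigma_0)$ is fixed, with eigenvalues $\lambda$ and $1/2$. It attracts the forward invariant segment $\{0\}\times[\eta\sigma_0,\ell]$.

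Choose $\delta<\ell/(8\lambda)$ so that $g(u,s)=(\lambda u,2s)$ within distance $2\delta$ of each centre. Let $N_0$ be the complement of the four open discs of radius $\delta$ about the centres. Then $g(N_0)\subset\operatorname{int}N_0$, and $\operatorname{int}N_0$ contains both $R$ and the segment above.

Inside these discs, write $z=u+is$ and replace $g$ by $(a(|z|)u,2s)$. Here $a$ is smooth and nondecreasing, equals $2$ near $0$, and equals $\lambda$ on $[\delta/2,\infty)$. The new $g$ is still a diffeomorphism commuting with $-\mathrm{id}$, and (5) still holds on $N_0$. Since $|g(z)|\ge2|z|$ in the discs, every point other than a centre eventually enters $\operatorname{int}N_0$.

*Step 3: passing to a ball.* The quotient $\mathbb T^2/\{\pm\mathrm{id}\}$ is a sphere, with local coordinate $z^2$ at each centre. In that coordinate, $g$ is multiplication by $4$ near the centre. Thus $g$ descends to a smooth orientation-preserving diffeomorphism of the sphere.

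Removing the image of one of the four open discs leaves a closed disc $Q_1$ with $g(Q_1)\subset\operatorname{int}Q_1$. Choose a chart around $Q_1$ in which it is the closed unit disc of $\mathbb R^2$. Let $Q_2$ be the closed unit ball of $\mathbb R^{k-2}$ (a point if $k=2$), and put $Q=Q_1\times Q_2$. Choose $\mu\in(0,1)$ with $\mu^{k-2}\ge1/2$, and define
$$f(w_1,w_2)=(g(w_1),-\mu w_2).$$
Let $D$ be a symmetric convex body with smooth boundary and $Q\subset\operatorname{int}D$, so close to $Q$ that $f(D)\subset\operatorname{int}Q$. Then (i) holds. So does (ii), with $p=(p_1,0)$, since $|\det Df(p)|\ge\lambda/4$.

*Step 4: density of the stable manifold.* Let $N$ be the product of the image of $N_0$ with $Q_2$. On $N$, the quantities $|du|$ and $|ds|$ are well defined, and so is the cone field
$$\mathcal C=\{|ds|+|dw_2|\le\kappa|du|\}.$$
By (5), $Df$ multiplies $|du|$ by $\lambda$ and sends $\mathcal C$ into the narrower cone with constant $3\kappa/\lambda$.

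Let $Z$ be the product with $Q_2$ of a small open neighbourhood of the three centres in $Q_1$, chosen so that $|\det Df|>4$ on $Z$. By compactness, some iterate $f^j$ maps $Q\setminus Z$ into $\operatorname{int}N$.

Every $\tilde f$ sufficiently $C^1$-close to $f$ is therefore an embedding with the following properties.

1. $\tilde f(D)\subset\operatorname{int}Q$, $\ \tilde f(N)\subset\operatorname{int}N$, and $\tilde f^j(Q\setminus Z)\subset\operatorname{int}N$.
2. $|\det D\tilde f|>2$ on $Z$.
3. On $N$, the derivative $D\tilde f$ preserves $\mathcal C$ and multiplies $|du|$ by at least $5$ on $\mathcal C$.
4. The stable manifold $W^s(\tilde p)$ contains a continuous graph $u=\vartheta(s,w_2)$ over $[\ell/4,3\ell/4]\times Q_2$, with $|\vartheta|<\ell$.

Property 4 follows from (F3), since $W^s(p)$ contains the graph $u=0$ over a neighbourhood of that set.

Let $V\subset D$ be nonempty and open. By property 2, its iterates cannot all lie in $Z$ from the first one on, since their volumes would be unbounded. By property 1, some iterate then contains an open subset of $N$, and hence a short regular curve tangent to $\mathcal C$.

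By property 3, a later image of this curve lies in $N$, is tangent to $\mathcal C$, and has $\int|du|\ge\Lambda$. Lift its first component to $\mathbb T^2$. By (∗), the curve crosses $R\times Q_2$ between $u=-\ell$ and $u=\ell$, so it meets the graph in property 4. Hence $V$ meets $W^s(\tilde p)$. ∎

A vector field $X$ on the unit sphere $S^{n-1}$ is *odd* if $X(-v)=-X(v)$. We write $\operatorname{div}X$ for its divergence with respect to the standard volume on the sphere.

**Lemma 5.3.** For $n\ge4$, there are $c>0$, a smooth odd vector field $X_0$ on $S^{n-1}$, and an open $C^1$-neighbourhood $\mathcal U$ of $X_0$ among odd fields with the following property. For each $X\in\mathcal U$, the solutions of $\dot v=X(v)$ from a dense set of initial points satisfy
$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\operatorname{div}X(v(s))\,ds\ge2c. \tag{6}$$

*Proof.* Take $D$ and $f$ from Lemma 5.2 with $k=n-2$. By (F2), there is an isotopy $(h_\theta)_{0\le\theta\le\pi}$ of $\mathbb R^k$, supported in a compact subset of $\operatorname{int}D$, with $h_0=\mathrm{id}$ and $h_\pi(e^{-\pi}w)=-f(w)$ for $w\in D$. Reparametrize it so that it moves only for $\theta\in[\pi-2\epsilon,\pi-\epsilon]$. Put
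$$\Phi_\theta(w)=e^{\pi-\theta}h_\theta(e^{-\pi}w),\qquad W(\theta,\cdot)=(\partial_\theta\Phi_\theta)\circ\Phi_\theta^{-1}.$$
Then $\Phi_0=\mathrm{id}$ and $\Phi_\pi|_D=-f$. We have $W(\theta,w)=-w$ for $\theta$ near $0$ or $\pi$. If $\epsilon$ is small, the same holds for all $\theta$ when $w$ is outside a compact subset of $\operatorname{int}D$. The rule $W(\theta+\pi,w)=-W(\theta,-w)$ thus extends $W$ smoothly and $2\pi$-periodically.

Let $\Sigma=\{v\in S^{n-1}:v_1=v_2=0\}$. Parametrize its complement by
$$v=\frac{(\cos\theta,\sin\theta,w)}{\sqrt{1+|w|^2}},$$
so that the antipodal map is $(\theta,w)\mapsto(\theta+\pi,-w)$. The equations $\dot\theta=1$, $\dot w=W(\theta,w)$ define an odd field $X_0$ there.

Near $\Sigma$, this field equals $Mv-\langle Mv,v\rangle v$, where $Mx=(-x_2,x_1,-x_3,\dots,-x_n)$. So it extends smoothly to the sphere, and on $\Sigma$
$$\operatorname{div}X_0=\operatorname{tr}M-n\langle Mv,v\rangle=2.$$
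Fix an open neighbourhood $Z$ of $\Sigma$ on which $\operatorname{div}X_0>3/2$. Every solution of $X_0$ starting in the compact set $S^{n-1}\setminus Z$ crosses the section $\{\theta=0,\ w\in\operatorname{int}D\}$ transversally within a bounded time.

Now let $X$ be odd and $C^1$-close to $X_0$. The crossing property persists, and $\operatorname{div}X>1$ on $Z$. No nonempty open set can remain in $Z$ forever, because its volume would grow without bound. Hence the solutions from any nonempty open set pass through all points of some nonempty open subset of the section.

The transition map from $\{0\}\times D$ to $\{\theta=\pi\}$ is $-\tilde f$, where $\tilde f$ is $C^1$-close to $f$. By oddness, the full return map is $\tilde f^2$. By Lemma 5.2(iii), a dense set of points therefore converges to the periodic orbit through $(0,\tilde p)$.

For these points, the limit in (6) is the mean of $\operatorname{div}X$ over that orbit. By Liouville's formula, this mean is $2\log|\det D\tilde f(\tilde p)|$ divided by the period. It is close to $3c$, where $c=\frac1{3\pi}\log|\det Df(p)|>0$. ∎

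*Proof of Theorem 5.1.* Extend $X_0$ to a smooth odd map of $\mathbb R^n$, and approximate it in $C^1$ on the closed unit ball by an odd polynomial map $P$. The polynomial field $P-\langle P,x\rangle x$ is odd and tangent to the sphere. For a good enough approximation, its restriction to the sphere lies in $\mathcal U$. Multiplying its homogeneous parts by suitable powers of $|x|^2$ gives a homogeneous field $G$, of some odd degree $d\ge3$, with the same restriction.

Write $x=rv$ with $|v|=1$. For any homogeneous field $H$ of degree $d$, put
$$h(v)=\langle H(v),v\rangle,\qquad X(v)=H(v)-h(v)v.$$
In polar coordinates, $H$ reads $\dot r=r^dh(v)$, $\dot v=r^{d-1}X(v)$, and the volume element is $r^{n-1}dr\,dv$. With $\nu=\gamma-n-d+1>2$ and $F$ as in (4), this gives
$$\begin{aligned}\nabla\cdot(r^{-\gamma}H)&=r^{d-1-\gamma}(\operatorname{div}X-\nu h),\\ \nabla\cdot(r^{-\gamma}F)&=r^{d-1-\gamma}\big(\operatorname{div}X-\nu h+(\nu-2)r^2\big).\end{aligned} \tag{7}$$
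Let $\mathcal H$ be the set of $H$ for which
$$X\in\mathcal U\qquad\text{and}\qquad0<\operatorname{div}X-\nu h<c\ \text{ on }S^{n-1}. \tag{8}$$
This set is open. To see that it is nonempty, take
$$H=G+\frac1\nu\Big(\nabla\cdot G-\frac c2|x|^{d-1}\Big)x.$$
For this field, $X=G|_{S^{n-1}}$ and $\operatorname{div}X=\nabla\cdot G$ on the sphere, so $\operatorname{div}X-\nu h=c/2$.

Let $H\in\mathcal H$. Along (4) we have $\dot r=r^d(h-r^2)$, so forward solutions are bounded. By (7), (8) and $\gamma>n$, the function $r^{-\gamma}$ is a strict Lyapunov density. This proves (a).

Off the origin, the time change $d\tau=r^{d-1}dt$ turns (4) into the forward complete system
$$\frac{dv}{d\tau}=X(v),\qquad\frac{d\log r}{d\tau}=h(v)-r^2,$$
which has the same forward orbits. If $v(0)$ belongs to the dense set of Lemma 5.3, then (6) and (8) give
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau h(v(s))\,ds\ge\frac c\nu. \tag{9}$$
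Put $r_0=\sqrt{c/(2\nu)}$. If such a solution eventually stayed in $\{r\le r_0\}$, then (9) would force $\log r\to\infty$, a contradiction. So the solutions from a dense set of initial states visit $\{|x|>r_0\}$ at arbitrarily late times, and (F1) gives (b). ∎

## VI. Examples

Example 6.1 shows that the converse of the continuous-time density theorem fails for polynomial systems. Examples 6.2 and 6.3 concern homogeneous and discrete-time systems.

**Example 6.1 (A stable linear mode can destroy every density).** Let $F$ be as in Theorem 5.1, and consider the polynomial system
$$\dot x=F(x),\qquad\dot z=-z,\qquad(x,z)\in\mathbb R^n\times\mathbb R. \tag{10}$$
Its two uncoupled subsystems have the strict rational Lyapunov densities $|x|^{-\gamma}$ and $z^{-2}$. All forward solutions of (10) are bounded.

The basin of the origin in (10) is the product of the basin for $F$ with $\mathbb R$. It therefore has full measure and is meagre. The linearization has the eigenvalue $-1$, so by Corollary 3.2 the origin has no Lyapunov density.

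The proof of Theorem 3.1(a) uses only almost global stability and the validity of LD1 and LD3 near $A$. Hence, for (10), no $C^1$ function satisfies LD1 and LD3 even on a punctured neighbourhood of the origin. In particular, changing the integrability condition does not help.

**Example 6.2 (Generic unboundedness).** Consider $\dot x=H(x)$ with $H\in\mathcal H$, without requiring forward completeness. By (7) and (8), $\nabla\cdot(|x|^{-\gamma}H)>0$, and $|x|^{-\gamma-1}|H|$ is integrable on $\{|x|\ge1\}$. By [2, Theorem 1], almost every solution exists for all $t\ge0$ and tends to the origin.

On the other hand, $d\log r/d\tau=h(v)$ for this system, so (9) gives $r\to\infty$ from a dense set of initial states. For each $j$, the set of initial states whose maximal forward solution reaches $\{|x|>j\}$ is thus open and dense. So, on an open set of homogeneous polynomial systems, almost every solution tends to zero while the generic solution is unbounded.

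**Example 6.3 (Discrete time).** Let $T=\phi_1$ be the time-one map of the system in Theorem 4.1. It is a smooth diffeomorphism of $\mathbb R^n$. For $x\neq0$,
$$\frac d{dt}\big[\rho(\phi_t(x))\det D\phi_t(x)\big]=[\nabla\cdot(\rho F)](\phi_t(x))\det D\phi_t(x)>0.$$
Hence $\mathbb P_T\rho<\rho$ everywhere off the origin, and $\rho$ is a smooth discrete-time Lyapunov density in the sense of [3]. By continuity of the flow, $T^j(x)\to0$ if and only if $\phi_t(x)\to0$. So the basin of the origin under $T$ has full measure and is meagre.

## VII. Conclusion

For forward complete $C^1$ systems, a Lyapunov density for an equilibrium certifies generic convergence in dimensions one and two, and in any dimension if the linearization has an eigenvalue off the imaginary axis. It can fail to do so for smooth systems from dimension three on, and for polynomial systems from dimension four on. Combining the two sides gives almost globally stable polynomial systems without a Lyapunov density from dimension five on. We do not know whether a polynomial system on $\mathbb R^3$ can have an equilibrium with a Lyapunov density and a meagre basin.
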